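# A Square-Root Law for Spoofing Robust Watermarks on Tabular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for generative tabular data should change the table little, survive noise, and be hard to transfer to other content. We determine exactly how far these goals are compatible for large Gaussian tables. We give one attack that applies to every watermarking scheme. From a single watermarked table and polynomially many yes/no detector queries, it builds an accepted table that resembles an unrelated target. If the watermark moves each cell by $\delta$ and survives noise of size $\sigma$, with $\delta\ll\sigma\ll1$, the forgery has correlation about $(1+4\delta^2/\sigma^4)^{-1/2}$ with the target. A polynomial-time scheme matches the exact form of this bound. Hence spoofing can be prevented when $\sigma\ll\sqrt\delta$, and no key or cryptographic assumption prevents it when $\sigma\gg\sqrt\delta$. The attack extends to strongly log-concave data with dependent columns.

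## 1 Introduction

Synthetic tables are now exchanged in medicine and finance, and their recipients need to know where they came from. A provider can embed a watermark and run a service that reports whether a submitted table carries it. Such a service can be abused. Someone who holds one genuine table may try to make the service vouch for a fabricated one. This is called *spoofing*.

Ngo et al. [2024] analyze a tabular watermark in terms of fidelity, detection, robustness and decoding. They report that their watermark withstands noise much larger than its own distortion, and that it resists a spoofing procedure which breaks the scheme of He et al. [2024]. To gauge the danger of detector access, they bound the number of queries that suffice to learn the detector. That bound does not settle whether spoofing is possible. A detector that rarely accepts is well approximated by the constant zero, which gives no forgery. Conversely, a signature verifier can be published without enabling forgery.

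We address the question behind their analysis: can *any* watermark have high fidelity, tolerate noise, and resist spoofing by an adversary who queries the detector?

### 1.1 Our Contributions

**A universal attack.** We give a polynomial-time forger for Gaussian tables that needs only the distortion and noise tolerance of the scheme (Theorem 4.1). The key may be arbitrarily long, the scheme may be computationally unbounded, and the false positive rate may be arbitrarily small.

**The exact trade-off.** A polynomial-time scheme holds every forger to the correlation that our attack reaches (Theorem 4.3). With digital signatures, this remains true against efficient forgers who know the detector completely.

**Other data and short hashes.** The attack extends to strongly log-concave distributions (Theorem 4.4). It also breaks every noise-tolerant hash of sublinear length on Gaussian data (Corollary 4.2).

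## 2 Related Work

Post-processing watermarks for generated tables include those of He et al. [2024], Zheng et al. [2024] and Ngo et al. [2024]. Spoofing attacks on particular designs range from the copy attack [Kutter et al., 2000] to forgeries of diffusion watermarks [Müller et al., 2025]. The general impossibility results of Zhang et al. [2024] and Francati et al. [2025] concern destroying a watermark.

The closest work is that of Martinian et al. [2005]. They characterize authentication systems whose decoder must recover, despite noise, a description of the content fixed by the encoder. Our matching scheme is a Gaussian, blockwise version of their construction. Their converse relies on the recovery requirement. It does not constrain a detector that only answers yes or no, and it supplies no attack. Our main contribution is an algorithmic converse for all such detectors.

Fairoze et al. [2025] obtain robust unforgeable watermarks from short robust embeddings, whose secure realization they leave open. Lin et al. [2026] construct unforgeable text watermarks. Bogdanov et al. [2025] construct Euclidean hashes whose approximation factor grows with the compression, and Hardt and Woodruff [2013] attack all *linear* sketches.

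Probing a detector goes back to sensitivity attacks [Linnartz and van Dijk, 1998]. We borrow two heuristics from adversarial learning: walking inside the accepted region [Brendel et al., 2018], and using the acceptance rate under noise as a score [Ilyas et al., 2018]. The general algorithms of Etesami et al. [2020] and Beigi et al. [2025] move a random point into a set, in time polynomial in the inverse measure of that set. Here the measure can be exponentially small. Our analysis uses the forward and backward martingales of Lyons and Zheng [1988], in the spirit of the work inequality of Jarzynski [1997].

## 3 Notation and Algorithms

### 3.1 Notation

A table with $N$ numerical cells is a vector in $\mathbb R^N$. We write $|x|$ for the Euclidean norm and $\operatorname{corr}(x,y)=\langle x,y\rangle/(|x||y|)$. The standard Gaussian measure is $\gamma$, and $G,G',\dots$ are samples from it. Limits are taken as $N\to\infty$ with all other parameters fixed. Running times count real arithmetic operations and Gaussian samples.

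A *scheme* draws a key $\kappa$ independently of the table $X$. It produces a watermarked table $Y$ and may store a record $\omega$ of $o(N)$ bits, such as column pairs or seeds. The detector is any measurable function $Q:\mathbb R^N\to\{0,1\}$ determined by $(\kappa,\omega)$. For a noise level $\sigma>0$, put
$$\operatorname{surv}=\Pr\nolimits_G[Q(Y+\sigma G)=1].$$

A *forger* receives $Y$, query access to $Q$, and a target $X'$, drawn independently from the law of $X$. A *$c$-forgery* is a table $W$ with $Q(W)=1$ and $\operatorname{corr}(W,X')\ge c$.

**Assumption 3.1.** $X\sim\gamma$, and the scheme has *distortion $\delta$*: with probability $1-o(1)$,
$$|Y-X|^2/N\le\delta^2+o(1)\qquad\text{and}\qquad |Y|^2/N=1+o(1).$$

The second condition fixes the scale against which noise is measured. Define $\rho$ and the angles $a,\phi$ by
$$\rho=\frac1{\sqrt{1+\sigma^2}},\qquad \cos a=1-\frac{\delta^2}2,\qquad \tan\phi=\frac{\rho\sin a}{1-\rho\cos a}.\tag{1}$$
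We assume $\cos a>\rho$, which says roughly that the noise exceeds the distortion. Then $\phi+a<\pi/2$ and $\sin\phi<\rho$. For $\theta\in[0,\pi/2)$,
$$\sin\theta-\rho\sin(\theta+a)=\cos\theta\,(1-\rho\cos a)(\tan\theta-\tan\phi).\tag{2}$$

### 3.2 An algorithm for spoofing

The forger runs a diffusion and adds a force that keeps it where noisy copies are accepted. For a schedule $(\alpha_u,\beta_u)$ and parameters $p\in(0,1]$ and $\epsilon\in(0,1/2)$, let
$$f(u,z)=\mathbb E\,Q(\alpha_uz+\beta_uG),\qquad h(x)=-\epsilon Ne^{-\ell(x-p)},\qquad \ell=\frac{2\log(1/\epsilon)}{\epsilon p}.$$
Thus $h$ is negative and increasing, with $h(p)=-\epsilon N$ and $h((1-\epsilon)p)=-N/\epsilon$. The force is an estimate of $v=\nabla U$, where $U=h(f)$.

**Algorithm 1 (WALK).** *Input:* a start $Z_0$, a drift $b$, a schedule, a path $B$, and a time $\tau$. Put $q=\lceil N^2\log N\rceil$. At each time $u=0,1/q,2/q,\dots$ before $\tau$:

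1. Draw $G_1,\dots,G_q$ and query $Q_i=Q(\alpha_uZ_u+\beta_uG_i)$.
2. Let $\hat f=\frac1q\sum_iQ_i$. Let $\hat g$ be the projection of $\frac{\alpha_u}{q\beta_u}\sum_iQ_iG_i$ onto the ball of radius $\alpha_u/\beta_u$.
3. Hold $\hat v=h'(\hat f)\hat g$ fixed until the next such time, and follow $dZ=(b(u,Z)+\hat v)\,du+\sqrt2\,dB$.

*Output:* $Z_\tau$.

To steer the walk, we condition its noise on the target. Since the target is itself random, the noise remains a Brownian motion.

**Algorithm 2 (ATTEMPT).** *Input:* a start $Z_0$, a target $X^\circ$, and parameters $t_0,r,J,p,\epsilon$ with $0<r<e^{-t_0}<1$.

1. Put $w=t_0/(J+1)$, $M=1/(w\epsilon)$ and $t(u)=t_0-u/M$. For $1\le j\le J$, put $c_j=(1-r^2e^{2(t_0-jw)})^{1/2}$.
2. Draw $\tau$ uniformly from $[0,J/\epsilon]$. Put $j=\lceil\epsilon\tau\rceil$, $t=t(\tau)$ and $\nu=(e^{-2t}c_j^2+1-e^{-2t})^{1/2}$.
3. For independent $\zeta_0,G\sim\gamma$ and a Brownian motion $B$, let $d\zeta=-c_j^{-2}\zeta\,du+\sqrt2\,c_j^{-1}dB$. Sample $(\zeta_0,G,B)$ conditionally on
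$$e^{-t}c_j\zeta_\tau+\sqrt{1-e^{-2t}}\,G=\nu X^\circ.$$
4. Run WALK with $b=-z$, $\alpha_u=e^{-t(u)}$ and $\beta_u=(1-\alpha_u^2)^{1/2}$.

*Output:* $W=e^{-t}Z_\tau+\sqrt{1-e^{-2t}}\,G$.

Between query times the equations are linear. An attempt therefore needs only polynomially many jointly Gaussian variables and runs in polynomial time. It makes $O(q^2)$ queries. The full forger repeats it $\lceil\log^2N\rceil$ times from noisy copies of $Y$, as specified in Appendix B.

### 3.3 An algorithm for watermarking

**Algorithm 3.** *Parameters:* $0<r<r'<1$, a rate $R$, and a block length $d=\Theta(\log N)$. The key consists of $\lceil e^{Rd}\rceil$ independent uniform unit vectors in $\mathbb R^d$, called codewords, and a random function HASH with values in $\{\pm1\}^k$, where $k=\lceil\sqrt N\rceil$. Reserve $\lceil N^{1/4}\rceil$ cells for each of the $k$ signs. Split the other cells into blocks of length $d$, ignoring any remainder.

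*Embedding.*

1. For each block, find the first codeword with correlation at least $r$. If there is none, use the first codeword.
2. Rotate the block toward that codeword by the angle $a$, stopping if they align.
3. Write $\mathrm{HASH}(\mathbf i)$ into the reserved cells, where $\mathbf i$ lists the chosen codewords.

*Detection of a table $z$.*

1. For each block, find the first codeword with correlation at least $r'$, and reject if there is none. Let $\mathbf i$ be the resulting list.
2. Let $\mathbf w_{\mathbf i}\in\mathbb R^N$ be the concatenation of these codewords, padded with zeros. Read each sign from the sum of its reserved cells.
3. Accept if the signs equal $\mathrm{HASH}(\mathbf i)$ and $\operatorname{corr}(z,\mathbf w_{\mathbf i})\ge r$.

## 4 Properties of the Algorithms

### 4.1 Spoofing

**Theorem 4.1 (Spoofing).** Fix $\delta\ge0$ and $\sigma$ with $\cos a>\rho$. Fix $p\in(0,1]$ and $c<\cos\phi$. There is a polynomial-time forger making $O(N^4\log^4N)$ queries such that, for every scheme satisfying Assumption 3.1,
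$$\Pr[\operatorname{surv}\ge p\text{ and the forger does not output a }c\text{-forgery}]\to0.$$

The watermark needs to survive the noise only with some fixed probability, such as one percent. The main ingredient of the proof is the following estimate.

**Lemma (A.2, Informal).** If the smoothing of the detector is reduced at speed $1/M$, then the time integral of $\mathbb E|\hat v|^2$ is at most about $M$ times the relative entropy of the starting point.

Intuitively, reducing the smoothing lets the region that confines the walk expand. If the walk presses hard on the boundary, the expansion raises its entropy quickly. A watermark of small distortion can remove only a little entropy from the data, so there is little to regain. The force must therefore be weak over some long period, during which the walk nearly follows its own noise toward the target. The argument does not require the walk to mix.

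For $\delta\ll\sigma\ll1$, equation (1) gives $\tan\phi\approx2\delta/\sigma^2$. The table evaluates the exact formula at $\delta=10^{-3}$, the bin width in the robustness experiments of Ngo et al. [2024].

| Tolerated noise $\sigma$ | 0.01 | 0.03 | 0.1 | 1 |
|---|---|---|---|---|
| Forgery correlation $\cos\phi$ | 0.050 | 0.411 | 0.980 | 0.999997 |

Taking $Y=X$ and letting $\omega$ be a digest gives $\phi=0$, and hence the next statement.

**Corollary 4.2 (Short hashes).** Let $X\sim\gamma$ and fix $\sigma>0$. Suppose that a keyed digest of $X$ has $o(N)$ bits, and that a comparison procedure matches it to $X+\sigma G$ with probability $1-o(1)$. For every $c<1$, polynomially many comparisons suffice to find, with probability $1-o(1)$, a matching table with correlation at least $c$ to an independent target.

So for Gaussian content and constant noise, the robust embeddings sought by Fairoze et al. [2025] cannot have sublinear bit length.

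### 4.2 Fidelity, detection and robustness

**Theorem 4.3 (Matching watermark).** Fix $\delta>0$ and $\sigma$ with $\cos a>\rho$, and fix $c>\cos\phi$. For suitable parameters, Algorithm 3 runs in polynomial time and has the following properties when $X\sim\gamma$.

1. It has distortion $\delta$.
2. It accepts any fixed table with probability at most $2^{-\sqrt N}$.
3. It accepts $Y+\sigma G$ with probability $1-o(1)$.
4. Suppose that a forger makes at most $2^{N^{1/4}}$ queries and sees at most $2^{N^{1/4}}$ watermarked tables, generated independently of the target. It finds a $c$-forgery with probability at most $2^{-\Omega(\sqrt N)}$.

Theorems 4.1 and 4.3 show that $\cos\phi$ is the exact threshold. They also account for the regime we excluded. As $\cos a\downarrow\rho$, the threshold tends to $\sqrt{1-\rho^2}$. The trivial forgery $Y+\sigma X'$ attains this value against every scheme with property 3, so further distortion does not help.

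### 4.3 Decoding

In Algorithm 3 we may publish the codewords and replace HASH by a digital signature of at most $k$ bits. The proof of property 4 then gives negligible success probability for polynomial-time forgers who know the whole detector. By Theorem 4.1, no secret detector achieves a better threshold. Preventing decoding therefore does not improve the optimal trade-off once polynomially many queries are allowed.

### 4.4 Dependent and non-Gaussian columns

**Theorem 4.4.** Let $X\sim\mu\propto e^{-V}$, where $V(x)-|x|^2/(2\Lambda)$ is convex. Suppose that $\mathbb E|Y-X|^2\le\delta^2N$ and $\mathbb E\operatorname{surv}\to1$. Fix $\epsilon_0>0$. For large $N$, a forger who knows $\mu$ and makes $O(N^4\log^2N)$ queries outputs a table $W$ such that $\Pr[Q(W)=1]\ge1-\epsilon_0$ and
$$\Big(\tfrac1N\mathbb E\,|W-(X'+\sigma G'')|^2\Big)^{1/2}\le\frac{2(\Lambda+\sigma^2)\,\delta}{\sigma^2}+\epsilon_0,$$
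where $G''\sim\gamma$ is independent of $X'$.

When $\Lambda\delta\ll\sigma^2$ and $\delta$ is small, the forgery is close to a noisy copy of the target. The theorem covers, for example, Gaussian rows with any covariance of norm at most $\Lambda$. It counts queries only, since running time depends on how $\mu$ is given.

## 5 Discussion and Future Work

A provider who answers detector queries should choose noise tolerance and distortion together. For standardized Gaussian data, tolerating noise well above $\sqrt\delta$ makes a watermark transferable however it is designed.

Our results are asymptotic, and the constants in the attack are large. We do not know the optimal number of queries. The target is a random table, and the exact threshold is proved only for Gaussian data. Detectors that remember earlier queries, records of linear size, and categorical columns fall outside our model.

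## A Proof of the Energy Inequality

Fix $M\ge2$ and a horizon $T$. We analyze WALK, driven by a Brownian motion independent of $(Q,Z_0)$, in two settings.

- **(G)** Here $\mu_u=\gamma$, $b=-z$, $\alpha_u=e^{-t}$ and $\beta_u=\sqrt{1-e^{-2t}}$, where $t=t_0-u/M>0$ on $[0,T]$.
- **(L)** Here $\mu$ is as in Theorem 4.4, translated to have mean zero. Put $s=\sigma^2/2+2u/M$, and assume $s<\sigma^2$ on $[0,T]$. Let $\mu_u=\mu*\mathcal N(0,sI)$, $b=(1-1/M)\nabla\log\mu_u$, $\alpha_u=1$ and $\beta_u=\sqrt{\sigma^2-s}$.

Constants $C$ and error terms in this appendix may depend on all fixed parameters. They do not depend on $Q$.

In setting (L), standard properties of strong log-concavity [Saumard and Wellner, 2014] give $\mathbb E|X|^2\le\Lambda N$ and
$$-I/s\preceq\nabla^2\log\mu_u\preceq-I/(\Lambda+s).\tag{3}$$
In both settings $b$ is $C$-Lipschitz and has mean zero under $\mu_u$. Hence $|b(u,z)|\le C(|z|+\sqrt N)$.

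In both settings $\partial_u\mu_u=\Delta\mu_u-\operatorname{div}(b\mu_u)$. So the *reference diffusion*
$$d\xi=b(u,\xi)\,du+\sqrt2\,dB,\qquad \xi_0\sim\mu_0,$$
has marginals $\mu_u$. For Lipschitz drift and smooth positive marginal densities, its time reversal is a diffusion with the same noise coefficient and with drift $\bar b=-b+2\nabla\log\mu_u$ [Haussmann and Pardoux, 1986].

Write $\mathcal G=\partial_u+\Delta+b\cdot\nabla$ and $\bar{\mathcal G}=-\partial_u+\Delta+\bar b\cdot\nabla$, and let $\mathcal A=\Delta+\nabla\log\mu_u\cdot\nabla$. We have $\partial_uf=-\mathcal Af/M$ in (G) and $\partial_uf=-\Delta f/M$ in (L). In both cases,
$$\mathcal Gf=(1-1/M)\mathcal Af,\qquad \bar{\mathcal G}f=(1+1/M)\mathcal Af.\tag{4}$$

**Lemma A.1.** If $\mathbb E|Z_0|^2=O(N)$, then $\sup_{u\le T}\mathbb E|\hat v_u-v(u,Z_u)|^2=O(N/\log N)$.

*Proof.* Differentiate the Gaussian kernel in $f$. For a unit vector $y$, with $Q$ evaluated at $\alpha z+\beta G$,
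$$\langle y,\nabla f\rangle=\tfrac\alpha\beta\,\mathbb E[\langle y,G\rangle Q],\qquad y^\top\nabla^2f\,y=\tfrac{\alpha^2}{\beta^2}\,\mathbb E[(\langle y,G\rangle^2-1)Q].$$
The logarithmic derivative of the kernel in $u$ is $\frac{\dot\beta}\beta(|G|^2-N)+\frac{\dot\alpha}\beta\langle G,z\rangle$. By Cauchy–Schwarz,
$$|\nabla f|\le\alpha/\beta,\qquad\|\nabla^2f\|_{\rm op}\le C,\qquad|\partial_uf|+|\partial_u\nabla f|\le C(|z|+\sqrt N).$$
Since $|h'|,|h''|\le CN$ on $[0,1]$, we get $|v|,|\hat v|\le CN$ and
$$|v(u,z)-v(u',z')|\le CN\big(|z-z'|+(|z'|+\sqrt N)|u-u'|\big).$$

Gronwall's inequality gives $\mathbb E|Z_u|^2\le CN^2$. Within one step, therefore, $\mathbb E|Z_u-Z_{u'}|^2\le C(N^2/q^2+N/q)$, and $v$ changes by $O(N^3/q)$ in mean square.

At a query time, $\mathbb E|\hat f-f|^2\le1/q$. Also $\mathbb E|\hat g-\nabla f|^2\le CN/q$, because projection onto a ball containing $\nabla f$ cannot increase the error. These errors contribute $O(N^3/q)$ as well, and $N^3/q\le N/\log N$. ∎

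Write $U_u=U(u,Z_u)$, and let $H_u$ be the relative entropy of the law of $Z_u$ with respect to $\mu_u$. If $Q$ is random, $H_u$ is computed conditionally on $(\kappa,\omega)$ and then averaged.

**Lemma A.2 (Energy inequality).** Suppose that $\mathbb E|Z_0|^2=O(N)$, $H_0\le(K+o(1))N$ and $\mathbb E[-U_0]\le(\epsilon+o(1))N$. Then, uniformly in $\tau\le T$,
$$\frac1M\int_0^\tau\mathbb E|\hat v_u|^2du+\mathbb E[-U_\tau]+\frac12H_\tau\le(K+\epsilon+o(1))N.$$
In particular, $\Pr[f(\tau,Z_\tau)<(1-\epsilon)p]\le\epsilon(K+\epsilon+o(1))$.

*Proof.* First fix $Q$. All time integrals are over $[0,\tau]$. Let $\mathsf P$ and $\mathsf R$ be the laws of the paths $Z$ and $\xi$. Since $\hat v$ is bounded and adapted, Girsanov's theorem and data processing give
$$\mathrm{KL}(\mathsf P\|\mathsf R)\le H_0+\tfrac14\int\mathbb E|\hat v|^2.$$

For a path $z$, define
$$\Phi(z)=U(0,z_0)-U(\tau,z_\tau)-\int\bar{\mathcal G}U(u,z_u)\,du.$$
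Apply Itô's formula to the reversed reference diffusion. It shows that $\Phi(\xi)$ is the final value of a martingale that starts at zero and has quadratic variation $2\int|v|^2$. As $v$ is bounded, $\exp(\frac12\Phi-\frac14\int|v|^2)$ has mean one under $\mathsf R$, conditionally on $\xi_\tau$.

Now use the variational inequality $\mathbb E_{\mathsf P}F\le\mathrm{KL}(\mathsf P\|\mathsf R)+\log\mathbb E_{\mathsf R}e^F$ with
$$F=\tfrac12\Phi-\tfrac14\int|v|^2+\varphi(z_\tau),$$
where $\varphi$ is bounded and $\int e^\varphi d\mu_\tau=1$. The supremum of $\mathbb E\varphi(Z_\tau)$ over such $\varphi$ is $H_\tau$. Hence
$$H_\tau+\tfrac12\mathbb E\Phi(Z)\le H_0+\tfrac14\int\mathbb E\big[|v|^2+|\hat v|^2\big].\tag{5}$$

We compute $\mathbb E\Phi(Z)$ in forward time. Since $h''=-\ell h'$, the quantity $\vartheta=-h''(f)|\nabla f|^2$ equals $\ell|\nabla f||v|$, so $0\le\vartheta\le C|v|$. The chain rule gives $\mathcal GU=h'\mathcal Gf-\vartheta$ and $\bar{\mathcal G}U=h'\bar{\mathcal G}f-\vartheta$. With $\lambda=\frac{M+1}{M-1}$, equation (4) yields
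$$\bar{\mathcal G}U=\lambda\,\mathcal GU+(\lambda-1)\vartheta.$$
Put $D=\mathbb EU_0-\mathbb EU_\tau$. Itô's formula for $Z$ gives $-\int\mathbb E\,\mathcal GU=D+\int\mathbb E\langle v,\hat v\rangle$. Therefore
$$\mathbb E\Phi(Z)=(1+\lambda)D+\lambda\int\mathbb E\langle v,\hat v\rangle-(\lambda-1)\int\mathbb E\vartheta.$$
Substituting this in (5) gives
$$H_\tau+\frac M{M-1}D+\frac1{M-1}\int\mathbb E\big[\langle v,\hat v\rangle-\vartheta\big]\le H_0+\frac14\int\mathbb E|v-\hat v|^2.\tag{6}$$
If $Q$ is random, average (6) over $(\kappa,\omega)$.

By Lemma A.1, the last integral in (6) is $o(N)$. By the same lemma and Cauchy–Schwarz, the integral on the left is at least $(1-o(1))\int\mathbb E|\hat v|^2-o(N)$. Multiplying (6) by $1-1/M\in[\frac12,1]$ proves the first claim. The second follows from Markov's inequality, since $-U\ge N/\epsilon$ wherever $f<(1-\epsilon)p$. ∎

## B Proofs of Spoofing

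We first show that the starting points at which the attack is trapped have exponentially small measure. We then show that a watermark of small distortion cannot reach them.

An attempt *succeeds at level $c$* if $Q(W)=1$ and $\operatorname{corr}(W,X^\circ)\ge c$.

**Proposition B.1.** Let $0<r<e^{-t_0}<1$, $p\in(0,1]$, $0<c<\sqrt{1-r^2}$ and
$$0<K<\mathcal I:=\tfrac12\log\frac{1-r^2}{1-r^2e^{2t_0}}.$$
There are $J,\epsilon,\eta>0$ such that the following holds for large $N$. Let $Q$ be any detector that vanishes outside the shell $\{z:\ \big||z|^2/N-1\big|\le\epsilon\}$. Let $\mathcal B$ be the set of $z$ with $f(0,z)\ge p$ from which ATTEMPT, given $X^\circ\sim\gamma$, succeeds at level $c$ with probability less than $\eta$. Then $\gamma(\mathcal B)<e^{-KN}$.

*Proof.* The sum $\sum_{j=1}^Jw(c_j^{-2}-1)$ converges, as $J\to\infty$, to
$$\int_0^{t_0}\frac{r^2e^{2t}}{1-r^2e^{2t}}\,dt=\mathcal I.$$
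Fix $J$ so that the sum exceeds $K$. We take $\epsilon$ small, in particular so that the sum exceeds $K+2\epsilon$ and $M\ge2$. In this proof, constants in $O(\cdot)$ depend only on $t_0,r,K$.

Suppose that $\gamma(\mathcal B)\ge e^{-KN}$, and draw $Z_0$ from $\gamma$ conditioned on $\mathcal B$. It suffices to show that the attempt succeeds with probability at least $\eta$.

The process $\zeta$ is stationary with law $\gamma$. So the left side of the condition in Step 3 has the same law as $\nu X^\circ$. After averaging over $X^\circ$, the variables $Z_0,\tau,\zeta_0,G,B$ are therefore independent, and $B$ is a Brownian motion. We may regard the walk as running on all of $[0,J/\epsilon]$, with a law that does not depend on $\tau$.

*Bounds along the walk.* Put $S(u)=\mathbb E|Z_u|^2/N$. The variational inequality, applied to $|z|^2/4$, gives $S(u)\le4H_u/N+2$. We have $H_0\le KN$ and $-U_0\le\epsilon N$, so Lemma A.2 applies. For all $u$ it gives
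$$S(u)=O(1),\qquad\Pr[f(u,Z_u)<p/2]=O(\epsilon).\tag{7}$$
If $|z|^2/N<1-2e^{2t_0}\epsilon$, then $|\alpha_uz+\beta_uG|^2/N$ has mean below $1-2\epsilon$ and variance $O(1/N)$. The shell condition then forces $f(u,z)=o(1)$. Hence (7) also gives $S(u)\ge1-O(\epsilon)$.

*A phase with a weak force.* Phase $j$ is the interval $[(j-1)/\epsilon,j/\epsilon]$, which has length $wM$. By Lemma A.2 and the choice of $J$, some phase $j$ satisfies
$$\overline{\mathbb E|\hat v|^2}/N\le c_j^{-2}-1,$$
where the bar denotes the time average over that phase. Condition on $\tau$ lying in this phase, an event of probability $1/J$.

*The walk follows $\zeta$.* Let $d_u=-Z_u+\hat v_u$ and $A(u)=\mathbb E\langle\zeta_u,Z_u\rangle/N$. Itô's formula gives
$$S'=2+\tfrac2N\mathbb E\langle Z,d\rangle,\qquad A'=-c_j^{-2}A+\tfrac1N\mathbb E\langle\zeta,d\rangle+2c_j^{-1}.$$
The first identity implies $\mathbb E|d|^2/N=\mathbb E|\hat v|^2/N+2-S-S'$. Both $S$ and $A$ are $O(1)$, and the phase has length $1/\epsilon$. So $\overline{S'}$ and $\overline{A'}$ are $O(\epsilon)$, and
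$$\overline{\mathbb E|d|^2}/N\le c_j^{-2}+O(\epsilon).$$
The second identity and Cauchy–Schwarz now give
$$\overline A\ge2c_j-c_j^2\sqrt{c_j^{-2}+O(\epsilon)}-O(\epsilon)\ge c_j-O(\epsilon).$$

*The output.* Averaging $\langle W,X^\circ\rangle/N$ over $G$ alone gives
$$\Gamma=\nu^{-1}\big(e^{-2t}c_j\langle\zeta_\tau,Z_\tau\rangle/N+1-e^{-2t}\big),$$
and the two quantities differ by $O(1/N)$ in mean square. Put $\Theta=\langle\zeta_\tau,Z_\tau\rangle/N$. Then
$$\Gamma=\nu+\frac{e^{-2t}c_j}{\nu}(\Theta-c_j).$$
The coefficient $e^{-2t}c_j/\nu$ lies in $[0,1]$. Also $\nu\ge\sqrt{1-r^2}$, because $t\ge t_0-jw$.

Fix $\varsigma>0$ with $\sqrt{1-r^2}-\varsigma>c$. We have $\mathbb E\Theta=\overline A$, and Hölder's inequality gives $\|\Theta\|_{4/3}=O(1)$. Consequently
$$\varsigma-O(\epsilon)\le\mathbb E[\Theta-c_j+\varsigma]\le O(1)\Pr[\Theta\ge c_j-\varsigma]^{1/4}.$$
So for small $\epsilon$, we have $\Gamma\ge\sqrt{1-r^2}-\varsigma$ with probability at least some $\eta_0>0$ that does not depend on $\epsilon$.

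By (7), for small $\epsilon$, this event and $f(\tau,Z_\tau)\ge p/2$ hold together with probability at least $\eta_0/2$. Neither event involves $G$, so given both, $Q(W)=1$ with probability at least $p/2$. In that case $|W|^2\le(1+\epsilon)N$. Also $|X^\circ|^2/N\to1$ in probability. If $\epsilon$ is small enough that $\sqrt{1-r^2}-\varsigma>c\sqrt{1+\epsilon}$, the attempt succeeds with conditional probability at least $\eta_0p/4-o(1)$. Taking $\eta=\eta_0p/(5J)$ gives the contradiction. ∎

We use the standard estimate that, for fixed $r\in(0,1)$, the cap $\{\operatorname{corr}(\cdot,y)\ge r\}$ of the unit sphere in $\mathbb R^d$ has measure $(1-r^2)^{d/2}e^{o(d)}$.

**Lemma B.2.** Under Assumption 3.1, let $x\in(0,1)$, $Z_0=\sqrt x\,Y+\sqrt{1-x}\,G$ and
$$K>K_0:=\tfrac12\log\frac{1-x\cos^2a}{1-x}.$$
If $\gamma(\mathcal B_{\kappa,\omega})\le e^{-KN}$ for all $\kappa,\omega$, then $\Pr[Z_0\in\mathcal B_{\kappa,\omega}]\to0$.

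*Proof.* The union $\mathcal B_\kappa$ over all records has measure at most $e^{-KN+o(N)}$. With probability $1-o(1)$,
$$|G|^2\ge N-o(N),\qquad|Z_0|^2\le N+o(N),\qquad\operatorname{corr}(X,Z_0)\ge\sqrt x\cos a-o(1).$$
We use these conditions as follows.

- Where the first holds, the density of $Z_0$ given $(\kappa,X,Y)$ is at most $(2\pi e(1-x))^{-N/2}e^{o(N)}$.
- Where the second holds, the density of $\gamma$ is at least $(2\pi e)^{-N/2}e^{-o(N)}$.
- For fixed $\kappa$ and a fixed point $z$ in place of $Z_0$, the third has probability at most $(1-x\cos^2a)^{N/2}e^{o(N)}$, since $X$ is independent of $\kappa$.

Integrate over $z\in\mathcal B_\kappa$. For each $\kappa$, the probability that all three conditions hold and $Z_0\in\mathcal B_\kappa$ is at most $e^{K_0N+o(N)}\gamma(\mathcal B_\kappa)$. This tends to zero uniformly in $\kappa$. ∎

**Proof of Theorem 4.1.** We may assume $c>0$. By increasing $\delta$ slightly, we may also assume $a>0$.

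*Parameters.* Choose $\theta\in(\phi,\arcsin\rho)$ and $c_*$ with $c<c_*<\cos\theta$. Put $r=\sin\theta$ and $\psi=\arcsin(r/\rho)$. Since $\rho<\cos a$, we have $\theta+a<\pi/2$. Equation (2) then gives $\psi>\theta+a$.

Let $x=1-\tan a/\tan\psi\in(0,1)$. Then
$$1-x\sin^2\psi=\frac{\cos\psi\cos(\psi-a)}{\cos a},\qquad1-x\cos^2a=\frac{\sin a\cos(\psi-a)}{\sin\psi}.$$
Their product is $(1-x)\cos^2(\psi-a)$, which is less than $(1-x)(1-r^2)$. Define $t_0$ by $e^{2t_0}=x/\rho^2$, so that $r^2e^{2t_0}=x\sin^2\psi<1$. The inequality just obtained says that $K_0<\mathcal I$. Since $K_0>0$, it also implies $t_0>0$.

Choose $K\in(K_0,\mathcal I)$. Take $J,\epsilon,\eta$ from Proposition B.1, applied with $p/2$ and $c_*$.

*One attempt.* The forger simulates the detector
$$\tilde Q(z)=Q(z/\rho)\,\mathbf 1\{\big||z|^2/N-1\big|\le\epsilon\}.$$
It draws $Z_0=\sqrt xY+\sqrt{1-x}\,G$ and runs ATTEMPT on $\tilde Q$.

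Given $Y$, the vector $\alpha_0Z_0+\beta_0G'$ has the law of $\rho(Y+\sigma G)$, which lies in the shell with probability $1-o(1)$. Together with Lemma B.2 and Markov's inequality, this shows that, outside an event of probability $o(1)$,
$$\mathbb E[f(0,Z_0)\mid\kappa,\omega,Y]\ge\operatorname{surv}-o(1),\qquad\Pr[Z_0\in\mathcal B\mid\kappa,\omega,Y]=o(1).$$
Fix such a triple $(\kappa,\omega,Y)$ with $\operatorname{surv}\ge p$. With probability at least $p/2-o(1)$, we have $f(0,Z_0)\ge p/2$ and $Z_0\notin\mathcal B$. Let $F(y)$ be the probability that an attempt with target $y$ succeeds at level $c_*$, including the draw of $Z_0$. Then $\int F\,d\gamma\ge\eta_1:=\eta p/3$.

*Repetition.* Choose $\varrho\in(0,1)$ with $\arccos\varrho+\arccos c_*<\arccos c$. The forger makes $\lceil\log^2N\rceil$ attempts. Each uses a fresh $Z_0$ and a fresh target $X^\circ=\varrho X'+\sqrt{1-\varrho^2}\,G$.

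The reverse hypercontractive inequality [Borell, 1982] states that for $\varrho$-correlated standard Gaussian vectors and nonnegative functions $F_1,F_2$,
$$\mathbb E[F_1(X')F_2(X^\circ)]\ge\|F_1\|_{1-\varrho}\|F_2\|_{1-\varrho}.$$
Let $\mathcal H$ be the set of $y$ with $\mathbb E[F(X^\circ)\mid X'=y]<1/\log N$. Take $F_1=\mathbf 1_{\mathcal H}$ and $F_2=F$, and use $F^{1-\varrho}\ge F$. This gives
$$1/\log N\ge(\eta_1\gamma(\mathcal H))^{1/(1-\varrho)},$$
so $\gamma(\mathcal H)\to0$.

For $X'\notin\mathcal H$, some attempt succeeds with probability at least $1-1/N$. The forger recognizes a success with one more query and outputs $W/\rho$. With probability $1-o(1)$, every $X^\circ$ makes an angle of $\arccos\varrho+o(1)$ with $X'$. By the triangle inequality for angles, the output is a $c$-forgery. The total number of queries is $O(q^2\log^2N)=O(N^4\log^4N)$. ∎

**Proof of Theorem 4.4.** Use setting (L) with $T=(1-\epsilon)M\sigma^2/4$, $p=1-\epsilon$ and $Z_0=Y+\sigma G/\sqrt2$.

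Given $\kappa$, the vector $X+\sigma G/\sqrt2$ has law $\mu_0$. Joint convexity bounds the relative entropy of $Z_0$ given $\kappa$ by $\mathbb E[|Y-X|^2\mid\kappa]/\sigma^2$. Conditioning on $\omega$ adds at most its entropy on average, which is $o(N)$. Moreover $\mathbb Ef(0,Z_0)=\mathbb E\operatorname{surv}\to1$ and $|h|\le CN$, so $\mathbb E[-U_0]\le(\epsilon+o(1))N$. Thus Lemma A.2 applies with $K=\delta^2/\sigma^2$.

The forger draws $\tau$ uniformly from $[0,T]$. It samples the start $\xi_0$ and the noise $B$ of the reference diffusion conditionally on
$$\xi_\tau=X'+\sqrt{s(\tau)}\,G'.$$
The right side has law $\mu_\tau$. So $(\xi_0,B)$ keeps its unconditional law and is independent of $(\tau,\kappa,\omega,Z_0)$. The forger runs WALK with this $B$ and outputs $W=Z_\tau+\sqrt{\sigma^2-s(\tau)}\,G$, with a fresh $G$. Then
$$W=X'+\sigma G''+(Z_\tau-\xi_\tau),$$
where $G''\sim\gamma$ is independent of $X'$. By Lemma A.2,
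$$\Pr[Q(W)=1]=\mathbb Ef(\tau,Z_\tau)\ge(1-\epsilon)^2-\epsilon(K+\epsilon)-o(1).$$

Put $\chi=(1-1/M)/(\Lambda+\sigma^2)$. The processes $Z$ and $\xi$ share their noise, so (3) gives
$$\frac d{du}|Z-\xi|^2\le-2\chi|Z-\xi|^2+2|\hat v||Z-\xi|\le-\chi|Z-\xi|^2+|\hat v|^2/\chi.$$
Integrating over $[0,T]$ and applying Lemma A.2,
$$\frac1N\mathbb E|Z_\tau-\xi_\tau|^2\le\frac{\mathbb E|Z_0-\xi_0|^2}{\chi TN}+\frac{4(\delta^2/\sigma^2+\epsilon+o(1))}{(1-\epsilon)\sigma^2\chi^2}.$$
The first term is $O(1/M)$. Taking $\epsilon$ small and $M$ large proves the theorem. ∎

## C Proofs of Fidelity, Detectability and Robustness

**Proof of Theorem 4.3.** Choose $\theta\in(0,\phi)$ with $\cos\theta<c$, and put $r=\sin\theta$. By (2), we can choose $r'$ and $R$ with
$$r<r'<\rho\sin(\theta+a),\qquad-\tfrac12\log(1-r^2)<R<-\tfrac12\log(1-r'^2).$$
Take $d=\lceil C\log N\rceil$ for a large constant $C$. The codebook has polynomial size, and HASH can be sampled lazily.

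*Fidelity.* A rotation preserves the norm of a block $x$. It moves the block by a squared distance of at most $2(1-\cos a)|x|^2=\delta^2|x|^2$. With probability $1-o(1)$, the $O(N^{3/4})$ reserved cells contribute $o(N)$ to both $|Y|^2$ and $|Y-X|^2$.

*Detection.* Given the codewords, a fixed table determines at most one list $\mathbf i$ and one string of signs. That string equals $\mathrm{HASH}(\mathbf i)$ with probability $2^{-k}$.

*Robustness.* Fix a block and a small $\epsilon>0$. By the cap estimate and the lower bound on $R$, a codeword with correlation at least $r$ exists except with probability $e^{-\Omega(d)}$. After the rotation, the correlation is at least $\sin(\theta+a)$. By Gaussian concentration, except with probability $e^{-\Omega(d)}$, the noisy block has norm $(1\pm\epsilon)\sqrt{d(1+\sigma^2)}$ and correlation above $r'$ with that codeword.

Condition on the block, the noise, the chosen index and the chosen codeword. Every other codeword is uniform, or uniform conditioned to avoid a cap of measure at most $1/2$. So the probability that one of them has correlation at least $r'$ with the noisy block is at most
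$$2\lceil e^{Rd}\rceil(1-r'^2)^{d/2}e^{o(d)}=e^{-\Omega(d)}.$$
For large $C$, a union bound shows that all blocks are decoded correctly with probability $1-o(1)$. The noisy table then has correlation at least $r'\frac{1-\epsilon}{1+\epsilon}-o(1)>r$ with $\mathbf w_{\mathbf i}$. Each sign is misread with probability $\exp(-\Omega(N^{1/4}))$. So the detector accepts with probability $1-o(1)$.

*Spoofing.* Put $q_0=2^{N^{1/4}}$, and count the forger's output as one more query. Call a list *new* if it was not used in any of the watermarked tables. Compare the real interaction with one in which all queries with new lists are rejected. In the second interaction, the queries are independent of the values of HASH on new lists. So the two interactions differ with probability at most $(q_0+1)2^{-k}$.

When they agree, an accepted table $W$ has correlation at least $r$ with one of at most $q_0$ vectors $\mathbf w_{\mathbf i}$. These vectors are independent of $X'$. Except with probability $q_0e^{-\Omega(N)}$, all of them satisfy $|\operatorname{corr}(\mathbf w_{\mathbf i},X')|<c-\cos\theta$. Decomposing $W$ along $\mathbf w_{\mathbf i}$ and its orthogonal complement gives
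$$\operatorname{corr}(W,X')\le\sqrt{1-r^2}+|\operatorname{corr}(\mathbf w_{\mathbf i},X')|<c.\qquad∎$$
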